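# IDENTIFYING HETEROGENEOUS GAUSSIAN GENE NETWORKS UNDER UNKNOWN, CELL-TYPE-SPECIFIC DROPOUT CURVES

Claude

*Autonomous unpublished manuscript*

Wu and Luo (2022) showed that a finite mixture of Gaussian graphical models is identifiable from zero-inflated data when each gene drops out according to a probit curve common to all cell types. We keep the Gaussian mixture and the conditional independence of dropouts across genes. The detection probability of a gene may now be any nonzero measurable function of its expression, unknown and specific to the cell type. We prove that the set of weighted networks, that is, of off-diagonal parts of the precision matrices, is always identified. For the model in which types with the same network share their curves and have distinct Gaussian parameters, we characterize the sets of networks for which all parameters are identified, whatever their remaining values. The condition is that no gene is isolated in any type and that no two different networks can be made equal by integrating out one gene. Our theorem also allows the probit form to be kept on any subset of genes, and so contains that of Wu and Luo. If the condition holds, the networks are distinct and their number is known, then a minimum distance estimator over a compact parameter set recovers the proportions, means and precision matrices at the pointwise rate $n^{-1/2}$. No smoothness of the curves is needed.

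*Key words and phrases.* Gaussian graphical models, finite mixtures, identifiability, nonignorable dropout, semiparametric estimation.

## 1. Introduction.

A gene network learned from single-cell RNA-sequencing data can be interpreted only if no other network explains the same data. Two features of these data threaten such uniqueness. The cells belong to unlabeled types, each with its own network. In addition, many expression values are recorded as zeros, with a probability that depends on the lost value. An apparent interaction between two genes could therefore come from regulation, from the mixing of cell types or from the way the zeros arise.

Wu and Luo (2022) address both features with their Bayesian latent Gaussian graph mixture model (BLGGM). Their Theorem 2.1, which builds on the univariate theory of Miao, Ding and Geng (2016), shows that the model is identifiable when its Gaussian components are distinct. It assumes that each dropout probability is a decreasing probit function and that this function is the same in all cell types. The authors list type-specific dropout and count-valued observations as directions for further work.

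Other results for mixtures with nonignorable missingness restrict either the mechanism or the dependence within components. Miao, Ding and Geng (2016) allow certain structured class effects under a known link, and their Example 7 shows that free class effects can destroy identifiability. Sportisse et al. (2024) and their accompanying note study identifiability with class-specific coefficients in a specified link. Du Roy de Chaumaray and Marbac (2023) avoid a link but take the variables to be independent within components, which leaves no network to estimate. Morikawa, Kano and Sugasawa (2026) treat Gaussian and restricted Gaussian mixture families. They give conditions on the observation probabilities that exclude competing explanations by a generalization of missingness at random.

More is known for a single population. Brown (1990) considered multivariate normal data in which each variable censors itself, and Bhattacharyya et al. (2025) give efficient algorithms when the censoring rule is known. Dai et al. (2024) show that conditional independences survive unspecified self-masking dropout if cells with zeros in the conditioning genes are deleted. Li et al. (2023) identify a nonparametric self-censoring model under positivity and completeness conditions. These results do not cover type-specific dropout. Once the unobserved type is integrated out, the dropout of one gene generally depends on the expression of the others.

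We are not aware of an identifiability theorem for mixtures of Gaussian graphical models in which the dropout curves are both unspecified and type-specific. This paper makes four contributions. (1) The set of weighted networks is identified under arbitrary nonzero detection curves. (2) When types that share a network also share their curves, we give a necessary and sufficient condition on the networks for all parameters to be identified, whatever the remaining values. It is part of a theorem that contains Theorem 2.1 of Wu and Luo (2022). (3) Both statements extend to Poisson counts. (4) For a known number of distinct networks satisfying the condition, identifiability strengthens to a Lipschitz bound on compact parameter sets, which gives pointwise root-$n$ estimation.

## 2. Method.

### 2.1. *Modeling cell types and dropout curves.*

Consider one cell with genes $[G]=\{1,\dots,G\}$, type $C\in\{1,\dots,K\}$ and latent log-expression $\boldsymbol\theta$. We assume

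$$
\begin{aligned}
&\mathbb P(C=k)=\pi_k>0,\qquad \boldsymbol\theta\mid C=k\sim \mathrm N(\mu_k,\Omega_k^{-1}),\\
&X_g\mid \boldsymbol\theta,\,C=k\;=\begin{cases}e^{\theta_g}&\text{with probability } q_{kg}(\theta_g),\\ 0&\text{otherwise,}\end{cases}
\end{aligned}\tag{1}
$$

where the $X_g$ are independent given $(\boldsymbol\theta,C)$. A *curve* $q_{kg}:\mathbb R\to[0,1]$ is any measurable function that is not zero almost everywhere (a.e.). It may be discontinuous, nonmonotone or zero on most of the line.

We fix a possibly empty set $\mathcal P\subseteq[G]$ of genes for which the probit form is trusted:

$$q_{kg}(y)=1-\Phi(\lambda_{g0,k}+\lambda_{g1,k}y),\qquad \lambda_{g1,k}<0,\quad g\in\mathcal P .$$

The curves of the other genes, $\mathcal U=[G]\setminus\mathcal P$, are unrestricted. BLGGM is the case $\mathcal P=[G]$ with coefficients that do not depend on $k$.

Write $f_k=\pi_k\mathrm N(\cdot\,;\mu_k,\Omega_k^{-1})$, and let $f_{k,S}$ be its marginal on $S\subseteq[G]$. The subscript $-j$ stands for $[G]\setminus\{j\}$. On the event that all genes in $S$ are detected, $\log X_S$ has the subdensity

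$$h_S(x_S)=\sum_{k=1}^K f_{k,S}(x_S)\prod_{g\in S}q_{kg}(x_g).\tag{2}$$

By inclusion–exclusion, the law of $\mathbf X$ and the family $(h_S)_{S\ne\emptyset}$ determine each other.

### 2.2. *Networks and signatures.*

The *network* $A_k$ of type $k$ is $\Omega_k$ with its diagonal set to zero. It records the edges and their weights. With $b_k=\Omega_k\mu_k$, the *signature* of type $k$ is

$$\sigma_k=\Big(A_k;\ (\Omega_{k,gg},\,b_{kg},\,\lambda_{g0,k},\,\lambda_{g1,k})_{g\in\mathcal P}\Big).$$

When $\mathcal P=\emptyset$, the signature is just the network.

A parameter of (1) is *admissible* if any two types with the same signature have the same curves and different $(\mu_k,\Omega_k)$. This includes every parameter with distinct signatures, whatever its curves. It also includes every parameter with distinct Gaussians and curves common to all types, whatever its networks.

Integrating gene $j$ out of a Gaussian with parameters $(\Omega,b)$ gives a Gaussian with parameters

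$$\Omega_{-j,-j}-uu^\top/\Omega_{jj},\qquad b_{-j}-u\,b_j/\Omega_{jj},\qquad\text{where } u=\Omega_{-j,j}.\tag{3}$$

For $j\in\mathcal U$, let $\mathcal M_j(\sigma)$ be the set of signatures on $[G]\setminus\{j\}$ that arise in this way from all possible types with signature $\sigma$. For a set $\mathcal S$ of signatures, we consider two conditions at gene $j$.

- **(C1)** Gene $j$ has at least one edge in the network of every $\sigma\in\mathcal S$.
- **(C2)** The sets $\mathcal M_j(\sigma)$, $\sigma\in\mathcal S$, are pairwise disjoint.

### 2.3. *Identifiability of the extended model.*

We call an admissible parameter *identifiable* if every admissible parameter with the same law of $\mathbf X$, and with any number of types, coincides with it after relabeling. Curves are compared a.e.

**THEOREM 2.1** (Identifiability under unknown dropout curves). *Fix $\mathcal P\subseteq[G]$.*

(i) *Any two parameters of* (1) *with the same law of $\mathbf X$, admissible or not, have the same set of signatures. In particular, they have the same set of networks.*

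(ii) *Let $\mathcal S$ be a finite nonempty set of signatures. Every admissible parameter with signature set $\mathcal S$ is identifiable if and only if* (C1) *and* (C2) *hold at every $j\in\mathcal U$.*

The proof is given in Sections S1 and S2 of the Supplementary Material. When $\mathcal P=[G]$, the conditions are vacuous. We then recover Theorem 2.1 of Wu and Luo (2022), together with its version for type-specific probit coefficients. That parametric version lies in the setting of Sportisse et al. (2024), so the new content is the case $\mathcal U\neq\emptyset$.

If highly expressed genes are known to be detected, distinct signatures suffice.

**COROLLARY 2.2.** *Consider the parameters whose signatures are pairwise distinct and whose curves all satisfy $q_{kg}(y)\to1$ as $y\to\infty$. Within this class, the law of $\mathbf X$ determines $K$ and all $\pi_k,\mu_k,\Omega_k,q_{kg}$ up to relabeling, whether or not* (C1) *and* (C2) *hold.*

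The corollary covers increasing logistic, complementary log-log and threshold curves, without requiring us to know which form applies to which gene or type.

### 2.4. *Checking the conditions.*

Let $\mathcal P=\emptyset$. Any value $\Omega_{jj}>0$ is compatible with a given network, because the other diagonal entries can be taken large. By (3), two different networks $A$ and $B$ therefore violate (C2) at $j$ exactly when there are $s,t>0$ such that

$$A_{gh}-sA_{gj}A_{hj}=B_{gh}-tB_{gj}B_{hj}\quad\text{for all distinct } g,h\ne j.\tag{4}$$

Equation (4) cannot hold if $A$ and $B$ differ at a pair $g,h\neq j$ for which $j$ is a common neighbor in neither network. Hence (C2) holds at every gene when the networks have a common block-diagonal structure and each pair of them differs in at least two blocks. The three networks in the main simulation of Wu and Luo (2022) differ pairwise in at least three blocks and have no isolated gene. That design thus remains identifiable when the probit assumption is dropped entirely.

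For $G\ge4$, both conditions hold for Lebesgue-almost every tuple of networks. Indeed, given the $j$th columns, (4) confines the remaining $(G-1)(G-2)/2\ge3$ entries of $A-B$ to a plane. For three or more generic networks, four genes are also needed. When $G=3$, each $\mathcal M_j$ is a half-line in $\mathbb R$, and two of any three half-lines meet. When $G=2$, all the sets $\mathcal M_j$ coincide.

### 2.5. *Tied networks.*

Admissibility cannot be weakened to distinctness of the Gaussians. Let $G\ge3$ and $\mathcal P=\emptyset$. Let $\Omega$ have no isolated gene and be invariant under exchanging genes 1 and 2. For $\alpha,\beta\ge0$, define a type by

$$f(x)=c\,e^{-x^\top\Omega x/2+\alpha x_1+\beta x_2},\qquad q_1(y)=e^{-\alpha y}\mathbb I(y\ge0),\qquad q_2(y)=e^{-\beta y}\mathbb I(y\ge0),$$

with all other curves equal to one. Compare the two three-type models given by

$$(\alpha,\beta)\in\{(0,1),(1,2),(2,0)\}\quad\text{and}\quad(\alpha,\beta)\in\{(1,0),(2,1),(0,2)\}.$$

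By symmetry, the same constant $c$ normalizes both.

The contribution of a type to $h_S$ is free of $\alpha$ if $1\in S$, free of $\beta$ if $2\in S$, and symmetric in $(\alpha,\beta)$ if $S$ contains neither gene. In each case the two models have the same $h_S$. Their sets of means differ, although (C1) and (C2) hold.

### 2.6. *Connection to count models.*

Suppose that we observe only counts $Y_g\sim\mathrm{Poisson}(X_g)$, independent given $\mathbf X$. This is a Poisson log-normal mixture with nonignorable, type-specific zero inflation. For $t\in(0,1)^G$,

$$\mathbb E\prod_g(1-t_g)^{Y_g}=\mathbb E\,e^{-t^\top\mathbf X}.$$

By uniqueness of Laplace transforms, the laws of $\mathbf Y$ and $\mathbf X$ determine each other. This is the classical identifiability of Poisson mixtures (Teicher (1961)). Theorem 2.1 and Corollary 2.2 therefore hold with $\mathbf Y$ in place of $\mathbf X$. Batardière et al. (2024) prove identifiability of the zero-inflated Poisson log-normal model for one population with constant dropout probabilities.

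## 3. Minimum distance inference.

Identifiability alone leaves open whether the infinite-dimensional curves slow down estimation of the networks. Let $\mathcal P=\emptyset$, write $\psi=(\pi_k,\mu_k,\Omega_k)_{k\le K}$, and let $F_{\psi,q}$ be the distribution function of $\mathbf X$. Let $d(\psi',\psi)$ be the Euclidean distance, minimized over relabelings.

Fix a compact set $\Psi$ of $K$-type parameters with positive proportions and positive definite precision matrices. Let $\mathbb F_n$ be the empirical distribution function of $n$ independent cells. Choose $(\hat\psi,\hat q)$ to minimize $\|F_{\psi',q'}-\mathbb F_n\|_\infty$ to within $1/n$, over $\psi'\in\Psi$ and all curves $q'$. The model is separable in total variation, so a measurable choice can be made from a countable dense subset.

**THEOREM 3.1** (Stability and rate). *Let the true parameter $(\psi,q)$ have $\psi\in\Psi$ and $K$ pairwise distinct networks that satisfy* (C1) *and* (C2) *at every gene. There is a constant $c=c(\psi,q,\Psi)<\infty$ such that*

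$$d(\psi',\psi)\le c\,\|F_{\psi',q'}-F_{\psi,q}\|_\infty\quad\text{for all }\psi'\in\Psi\text{ and all curves }q'.\tag{5}$$

*Consequently, $\mathbb E\,d(\hat\psi,\psi)=O(n^{-1/2})$.*

The proof is in Section S3. Deriving a rate from an inverse bound proved by contradiction is the strategy of Chen (1995) and Ho and Nguyen (2016) for parametric mixtures. The additional difficulty here is that normalized perturbations of the curves range over a noncompact set.

## 4. Discussion.

The probit assumption in BLGGM is not needed to identify the networks. Within the admissible model, it is not needed for any parameter once (C1) and (C2) hold. Since Theorem 2.1(i) permits repeated Gaussian components, it also covers dropouts that are dependent through finitely many unobserved batches or levels of capture efficiency.

The results have several limits. The necessity in Theorem 2.1(ii) concerns all parameters with a given signature set. When a condition fails, some of these parameters are not identifiable, but others may be. Theorem 3.1 is pointwise, with $G$ fixed and $K$ known, and we give no efficient algorithm for its estimator. Finally, the arguments use cells in which at most one gene is undetected. Such cells are rare in large gene panels, so the constant in (5) may be large. Bounds with explicit dependence on $G$, based on small subsets of genes, would be a useful next step.

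## SUPPLEMENTARY MATERIAL

### S1. Separation lemmas.

We use two elementary facts throughout. First, a real-analytic function on $\mathbb R^d$ that vanishes on a set of positive measure vanishes identically. Second, consider a finite sum $\sum_i c_ie^{a_iy^2+b_iy}$ with distinct $(a_i,b_i)$ and nonzero $c_i$, which we call a *Gaussian sum*. As $y\to\infty$, a nonempty Gaussian sum is asymptotic to its term with lexicographically largest $(a_i,b_i)$. It therefore has a constant nonzero sign for large $y$. Such tail orderings go back to Teicher (1963).

Call a function on $\mathbb R^d$ *separable* if it is a finite sum of products $\prod_g u_g(x_g)$ of real measurable functions. In one population, multiplying a density by a single such product leaves its interactions unchanged, an invariance that underlies Dai et al. (2024). The next lemma shows that the interactions also survive mixing.

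**LEMMA S1.** *Let $A_1,\dots,A_m$ be distinct symmetric matrices with zero diagonal, and let $F_1,\dots,F_m$ be separable. If $\sum_i e^{-x^\top A_ix/2}F_i(x)=0$ a.e., then every $F_i=0$ a.e.*

PROOF. We first treat two variables. Suppose that $\sum_i e^{a_ixy}F_i(x,y)=0$ a.e., with distinct $a_i$. Write $F_i=\sum_{l\in L_i}u_l(x)v_l(y)$ a.e., where the index sets $L_i$ are disjoint and each family $(v_l)_{l\in L_i}$ is linearly independent modulo null functions. We must show that all $u_l$ vanish a.e.

Let $N=\sum_i|L_i|$. For points $y_1,\dots,y_N$, define the $N\times N$ matrix

$$M(x)_{pl}=e^{a_ixy_p}v_l(y_p),\qquad l\in L_i .$$

Laplace expansion along the column blocks gives

$$\det M(x)=\sum_{(T_i)}\pm\exp\Big(x\sum_i a_i\sum_{p\in T_i}y_p\Big)\prod_i\det\big(v_l(y_p)\big)_{p\in T_i,\,l\in L_i},$$

where $(T_i)$ runs over the ordered partitions of the rows with $|T_i|=|L_i|$.

The evaluation determinant of $r$ linearly independent functions is nonzero on a subset of $\mathbb R^r$ of positive measure. This follows by induction on $r$, expanding along the last row. Hence the coefficient of any one fixed partition is nonzero on a set of $(y_1,\dots,y_N)$ of positive measure.

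Two further properties hold for almost every $(y_1,\dots,y_N)$. The numbers $\sum_i a_i\sum_{p\in T_i}y_p$ are distinct for distinct partitions, because the $a_i$ are distinct. Also, by Fubini's theorem, $M(x)u(x)=0$ for a.e. $x$, where $u=(u_l)$.

Choose points with all three properties. Then $\det M$ is a nontrivial combination of distinct exponentials, so it is nonzero a.e. Therefore $u=0$ a.e.

In dimension $d>2$, fix a pair $g\neq h$ and freeze the other coordinates. The $i$th term becomes $e^{-A_{i,gh}x_gx_h}$ times a separable function of $(x_g,x_h)$. By the two-variable case and Fubini's theorem, the terms sharing a value of $A_{i,gh}$ sum to zero a.e. Repeating this within each group for every pair $(g,h)$ isolates each term. If $d=1$, then $m=1$ and there is nothing to prove. ∎

**LEMMA S2.** *The functions $e^{-\omega y^2/2+\beta y}\,\Phi(\alpha+\gamma y)$, indexed by $(\omega,\beta,\alpha,\gamma)$ with $\gamma>0$, are linearly independent.*

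PROOF. Let $\phi$ be the standard normal density, so that $\Phi(z)=\phi(z)\int_0^\infty e^{zt-t^2/2}dt$. At $y=-w$, the function in the lemma is therefore a positive constant times

$$e^{Q(w)}\int_0^\infty e^{-ws}\kappa(s)\,ds,$$

where

$$Q(w)=-\tfrac12(\omega+\gamma^2)w^2+(\alpha\gamma-\beta)w,\qquad \kappa(s)=e^{\alpha s/\gamma-s^2/(2\gamma^2)}.$$

The pair $(Q,\kappa)$ determines the index.

In a nontrivial finite combination, collect the terms whose $Q$ is largest as $w\to\infty$. Their functions $\kappa$ are distinct, so the corresponding combination of them is a nonzero entire function, bounded on $[0,\infty)$. If its first nonzero Taylor term is $cs^r$, its Laplace transform is asymptotic to $c\,r!\,w^{-r-1}$. All other terms are exponentially small relative to $e^{Q(w)}$. The combination is thus nonzero for large $w$. ∎

For $S\subseteq[G]$, let $\sigma_{k,S}$ be the signature of type $k$ computed from its marginal on $S$, with probit genes $\mathcal P\cap S$. A star marks a second parameter.

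**LEMMA S3.** *If $h_S=h_S^*$ a.e., then for every signature $\tau$ on $S$,*

$$\sum_{k:\,\sigma_{k,S}=\tau}f_{k,S}\prod_{g\in S}q_{kg}=\sum_{k:\,\sigma^*_{k,S}=\tau}f^*_{k,S}\prod_{g\in S}q^*_{kg}\quad\text{a.e.}$$

PROOF. Each term of $h_S-h_S^*$ is $e^{-x^\top Ax/2}$ times a product of univariate functions, where $A$ is its marginal network. By Lemma S1, the terms with a given $A$ sum to zero.

Divide this sum by $e^{-x^\top Ax/2}$ and freeze the coordinates in $\mathcal U\cap S$. Each term becomes a multiple of a product, over $g\in\mathcal P\cap S$, of functions from Lemma S2 with $(\alpha,\gamma)=(-\lambda_{g0,k},-\lambda_{g1,k})$. Different signatures with network $A$ give different products. Tensor products of linearly independent families are linearly independent, so the terms with each signature sum to zero. ∎

### S2. Proofs of Theorem 2.1 and Corollary 2.2.

**Part (i).** Apply Lemma S3 with $S=[G]$. Every term is nonnegative and is positive on a set of positive measure. A signature therefore occurs in one parameter if and only if it occurs in the other.

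**Part (ii), sufficiency.** Take two admissible parameters with the same law, the first with signature set $\mathcal S$. By (i), the second has the same signature set. Fix $\sigma\in\mathcal S$ and put

$$f=\sum_{k:\,\sigma_k=\sigma}f_k,\qquad f^*=\sum_{k:\,\sigma^*_k=\sigma}f^*_k .$$

By admissibility, the types in these sums have common curves $q_g$ and $q^*_g$, respectively.

*Step 1: all genes detected.* Lemma S3 gives $f\prod_g q_g=f^*\prod_g q_g^*$ a.e. Since $f,f^*>0$, the set $E_g=\{q_g>0\}$ agrees with $\{q_g^*>0\}$ up to a null set. The positive analytic function $w=f^*/f$ thus equals $\prod_g q_g/q_g^*$ a.e. on $E=\prod_gE_g$.

By Fubini's theorem, we can choose $x^0\in E$ so that this identity holds at $x^0$ and a.e. in $E$ along each coordinate line through $x^0$. Define

$$\rho_g(y)=\frac{q_g(x_g^0)}{q^*_g(x_g^0)}\cdot\frac{w(y,x^0_{-g})}{w(x^0)},\qquad y\in\mathbb R,$$

where $y$ occupies coordinate $g$. Then $\rho_g$ is a ratio of Gaussian sums with positive coefficients, and $\rho_g=q_g/q_g^*$ a.e. on $E_g$. By analyticity,

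$$f^*(x)=f(x)\prod_g\rho_g(x_g)\quad\text{for all }x\in\mathbb R^G.\tag{6}$$

For $g\in\mathcal P$, the signature fixes the curve, so $\rho_g\equiv1$.

*Step 2: one gene left out.* Fix $j\in\mathcal U$. By (C2), a type of either parameter has its marginal signature in $\mathcal M_j(\sigma)$ exactly when its signature is $\sigma$. Summing Lemma S3 over the relevant $\tau\in\mathcal M_j(\sigma)$ gives

$$f_{-j}\prod_{g\ne j}q_g=f^*_{-j}\prod_{g\ne j}q^*_g\quad\text{a.e.}$$

Hence $f^*_{-j}=f_{-j}\prod_{g\ne j}\rho_g$ on a set of positive measure, and so everywhere. Integrating (6) over $x_j$ and comparing, we obtain

$$\int f(y,z)\{\rho_j(y)-1\}\,dy=0\quad\text{for all }z\in\mathbb R^{G-1}.\tag{7}$$

The integral converges absolutely by (6). Equation (7) is a shadow-variable equation of the kind used by D'Haultfœuille (2010) and Li et al. (2023). Lemma S3 has made it available within a latent group of types.

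*Step 3: solving* (7). The types in $f$ have the same vector $u=A_{-j,j}$, and $u\ne0$ by (C1). At $z=-tu/|u|^2$, equation (7) reads

$$\sum_{k:\,\sigma_k=\sigma}c_k(t)L_k(t)=0,\qquad L_k(t)=\int e^{ty}e_k(y)\{\rho_j(y)-1\}\,dy,$$

where $c_k(t)>0$ and $e_k(y)=e^{-\Omega_{k,jj}y^2/2+b_{kj}y}$.

Suppose that $\rho_j\not\equiv1$. Then $\rho_j-1$ is a nonempty Gaussian sum divided by a positive function. It has a constant sign $s\in\{-1,1\}$ on some half-line $[y_0,\infty)$. For $t\ge0$,

$$sL_k(t)\ge e^{t(y_0+1)}\int_{y_0+1}^{y_0+2}e_k|\rho_j-1|\,dy-e^{ty_0}\int_{-\infty}^{y_0}e_k|\rho_j-1|\,dy .$$

For large $t$ this is positive for every $k$, a contradiction.

Thus $\rho_g\equiv1$ for all $g$, so $q_g=q_g^*$ a.e. and $f=f^*$. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins (1968)), and by admissibility the Gaussians within each of $f$ and $f^*$ are distinct. The types with signature $\sigma$ therefore match one to one, with equal proportions. This holds for every $\sigma\in\mathcal S$, which proves sufficiency.

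**Part (ii), necessity.** In both constructions we take one type for each signature in $\mathcal S$, so all parameters involved are admissible.

Suppose that (C1) fails, with $j\in\mathcal U$ isolated in type $k$. In this type $\theta_j$ is independent of the other genes, with a normal density $\varphi$. Take $q_{kj}=\frac12\mathbb I_{[0,1]}$. Shift $\mu_{kj}$ slightly to obtain a density $\varphi^*$, and put $q^*_{kj}=q_{kj}\varphi/\varphi^*$. For a small shift, $q^*_{kj}\le1$. The signature and every $h_S$ are unchanged, but the mean has changed.

Suppose that (C2) fails at $j\in\mathcal U$. Choose types 1 and 2 with different signatures in $\mathcal S$ and the same marginal signature on $[G]\setminus\{j\}$. Their marginal parameters (3) can differ only in the diagonal entries and the coordinates of $b$ indexed by $g\in\mathcal U\setminus\{j\}$.

For each such $g$, increase $\Omega_{gg}$ in the type with the smaller marginal diagonal entry until the two entries agree, holding $b$ fixed. Then adjust $b_g$ until the marginal coordinates agree. These changes preserve positive definiteness and the signatures. The two types now have the same Gaussian marginal on $[G]\setminus\{j\}$, and they have the same probit curves.

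Set all unrestricted curves equal to $1/2$. For small $\delta>0$, define

$$\pi_1^*=\pi_1+\delta,\qquad\pi_2^*=\pi_2-\delta,\qquad q^*_{kj}=\frac{\pi_k}{2\pi_k^*}\quad(k=1,2),$$

and change nothing else. If $j\in S$, each term of (2) is unchanged. If $j\notin S$, types 1 and 2 enter (2) only through $\pi_1+\pi_2$. The law of $\mathbf X$ is therefore the same, while the proportions attached to the signatures differ. ∎

**Proof of Corollary 2.2.** Step 1 above used neither (C1) nor (C2). With distinct signatures, $f$ and $f^*$ each consist of one weighted Gaussian, so $\log\rho_g$ is a polynomial. On a half-line, $\rho_g$ agrees a.e. with $q_g/q_g^*$, which tends to 1. The polynomial must be zero. Hence $q_g=q_g^*$ a.e., and $f=f^*$ by (6). ∎

### S3. Proof of Theorem 3.1.

By (C1), $G\ge2$. Fix a compact interval $I$ on which no true curve vanishes a.e. For an integrable function $u$ on $I^d$, define

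$$\|u\|_*=\sup_R\Big|\int_Ru\Big|,$$

where $R$ runs over the boxes in $I^d$. This is a norm on a.e. equivalence classes. We use the following properties.

- **(N1)** The norm is multiplicative on tensor products and does not increase when variables are integrated out.
- **(N2)** For smooth $w$, we have $\|wu\|_*\le C\|w\|_{C^d}\|u\|_*$, with $C$ depending only on $I$ and $d$. This follows by integrating by parts once in each variable.
- **(N3)** A bounded sequence that converges weak-$*$ in $L^\infty(I)$ converges in $\|\cdot\|_*$. Indeed, its primitives are equicontinuous and converge pointwise.

Suppose that (5) fails. Then there are $(\psi_n,q_n)$ with $d(\psi_n,\psi)>0$ and

$$D_n:=\|F_{\psi_n,q_n}-F_{\psi,q}\|_\infty=o\big(d(\psi_n,\psi)\big).$$

Since $\Psi$ is bounded, $D_n\to0$. The integral of $h_S$ over a box is the probability of a rectangle for $X_S$. Hence

$$\Big|\int_R(h_{n,S}-h_S)\Big|\le2^GD_n\quad\text{for every box }R.\tag{8}$$

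*Step 1: convergence to the true parameter.* Along a subsequence, $\psi_n\to\psi_\infty\in\Psi$, and each $q_{n,kg}$ converges weak-$*$ in $L^\infty(\mathbb R)$ to a function $q_{\infty,kg}$ with values in $[0,1]$. Applying (N1)–(N3) on arbitrary compact intervals and using (8), we find that $(\psi_\infty,q_\infty)$ has the true functions $h_S$.

By Lemma S1, each of the $K$ true networks occurs in a limit type none of whose curves vanishes a.e. There are only $K$ limit types, so the limit is a parameter of (1) with distinct networks. It is therefore admissible, and Theorem 2.1 shows that it equals the true parameter. After relabeling, $\psi_n\to\psi$ and $q_n\to q$ weak-$*$.

*Step 2: test functions that isolate one type.* For a gene $g$, write $x=(y,z)$ with $y=x_g$, and set

$$v_k(y,z)=f_k(y,z)\prod_{i\ne g}q_{ki}(z_i).$$

The Gram determinant of $v_1(y,\cdot),\dots,v_K(y,\cdot)$ in $L^2(I^{G-1})$ is analytic in $y$. We claim that it is not identically zero. Otherwise, let $a(y)$ be the first nonzero column of the orthogonal projector onto the kernel of the Gram matrix. This vector is measurable in $y$, and $\sum_ka_k(y)v_k(y,z)=0$ a.e. on $I^G$. Since the networks are distinct, Lemma S1 forces $a=0$ a.e. on $I$, a contradiction. The determinant thus has a finite set $Z_g$ of zeros in $I$.

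Let $J_g^\delta$ be $I$ with the open $\delta$-neighborhood of $Z_g$ removed. As $\delta\downarrow0$, the Gram matrices computed on $\prod_{i\ne g}J_i^\delta$ increase, in the positive semidefinite order, to the one computed on $I^{G-1}$. The zero sets of their determinants in $I$ therefore decrease to $Z_g$. By analyticity these sets are finite for small $\delta$, so they eventually equal $Z_g$.

Fix $\delta$ small enough that this holds for every $g$ and that no $q_{kg}$ vanishes a.e. on $J_g:=J_g^\delta$. From now on, replace every $q_{kg}$ and $q_{n,kg}$ by its product with $\mathbb I_{J_g}$, and redefine $v_k$, $h_S$ and $h_{n,S}$ accordingly. Each $J_g$ is a finite union of closed intervals, so (8) gives $\|h_{n,S}-h_S\|_*=O(D_n)$.

For every $y\in J_g$, the functions $v_k(y,\cdot)$ are linearly independent. Approximate the curves in $v_l$ by polynomials in $L^2(I)$ to obtain smooth functions $\tilde v_l$. If the approximation is close enough, the smooth matrix $\Gamma_{lk}(y)=\int\tilde v_lv_k\,dz$ is invertible on the compact set $J_g$. Let $\chi$ be a smooth cutoff that equals one on $J_g$ and is supported where $\Gamma$ is invertible. The smooth functions $t_m=\chi\sum_l(\Gamma^{-1})_{ml}\tilde v_l$ satisfy

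$$\int_{I^{G-1}}t_m(y,z)v_k(y,z)\,dz=\mathbb I(m=k),\qquad y\in J_g.\tag{9}$$

*Step 3: compactness of the normalized perturbations.* Define

$$\varepsilon_n=|\psi_n-\psi|+\sum_{k,g}\|q_{n,kg}-q_{kg}\|_*,\qquad \xi_{n,kg}=\frac{q_{n,kg}-q_{kg}}{\varepsilon_n}.$$

Then $\varepsilon_n\to0$, $D_n=o(\varepsilon_n)$ and $\|\xi_{n,kg}\|_*\le1$. Along a subsequence, $(\psi_n-\psi)/\varepsilon_n\to\dot\psi$. Let $p_{k,S}$ be the derivative of $\log f_{k,S}$ in the direction $\dot\psi$. It is a polynomial in $x_S$ of degree at most two.

Expand $(h_{n,S}-h_S)/\varepsilon_n$. By (N1) and (N2), the terms containing two or more perturbations have norm $O(\varepsilon_n)$. It follows that

$$\Big\|\sum_kf_{k,S}\Big\{p_{k,S}\prod_{i\in S}q_{ki}+\sum_{g\in S}\xi_{n,kg}\prod_{i\in S\setminus\{g\}}q_{ki}\Big\}\Big\|_*\to0.\tag{10}$$

Take $S=[G]$ and fix $g$. Multiply the function in (10) by $t_m$ and integrate over $z$. Since $\xi_{n,kg}$ vanishes outside $J_g$, (9) gives

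$$\Big\|\xi_{n,mg}+\sum_kq_{kg}\,w_{n,mk}\Big\|_*\to0,$$

where

$$w_{n,mk}(y)=\int t_mf_k\Big\{p_{k,[G]}\prod_{i\ne g}q_{ki}+\sum_{j\ne g}\xi_{n,kj}\prod_{i\ne g,j}q_{ki}\Big\}dz .$$

In this integral, $y$ enters only through fixed smooth functions. By (N1) and (N2), the functions $w_{n,mk}$ and their derivatives are uniformly bounded on $I$. The Arzelà–Ascoli theorem yields a uniformly convergent subsequence.

Along a further subsequence, therefore, each $\xi_{n,kg}$ converges in $\|\cdot\|_*$ to a bounded function $\xi_{kg}$. The normalization passes to the limit:

$$|\dot\psi|+\sum_{k,g}\|\xi_{kg}\|_*=1.\tag{11}$$

*Step 4: the limit is zero.* With $\xi$ in place of $\xi_n$, the function in (10) vanishes a.e. on $I^S$. For $S=[G]$, the $K$ networks are distinct by assumption. For $S=[G]\setminus\{j\}$, the marginal networks are distinct by (C2). For these sets $S$, Lemma S1 shows that each expression in braces vanishes a.e.

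Fix $k$ and put $E_g=\{q_{kg}>0\}$. Taking $S=[G]$, $x_g\notin E_g$ and $x_i\in E_i$ for $i\neq g$ shows that $\xi_{kg}=0$ a.e. outside $E_g$. On $E_g$, let $\eta_g=\xi_{kg}/q_{kg}$. Then, a.e. on $\prod_gE_g$,

$$p_{k,[G]}(x)+\sum_g\eta_g(x_g)=0,\qquad p_{k,-j}(x_{-j})+\sum_{g\ne j}\eta_g(x_g)=0.\tag{12}$$

The polynomial $r=p_{k,[G]}-p_{k,-j}$ thus equals $-\eta_j(x_j)$ a.e. on a product set of positive measure. For almost every $x_j\in E_j$, its coefficients of nonconstant monomials in $x_{-j}$ vanish. These coefficients are polynomials in $x_j$, so they vanish identically. Hence $r$ depends on $x_j$ alone.

Differentiating $f_{k,-j}=\int f_k\,dx_j$ in the direction $\dot\psi$ gives

$$\mathbb E\{r(\theta_j)\mid\theta_{-j}=z,\ C=k\}=0\quad\text{for all }z.$$

The conditional law of $\theta_j$ is normal with fixed variance, and by (C1) its mean ranges over $\mathbb R$. The expectation is a polynomial in that mean with the same leading coefficient as $r$. Therefore $r=0$, and so $\eta_j=0$ a.e.

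This holds for every $j$. Thus all $\xi_{kg}$ vanish, and (12) gives $p_{k,[G]}=0$. Explicitly,

$$p_{k,[G]}(x)=\frac{\dot\pi_k}{\pi_k}+\frac12\operatorname{tr}(\Omega_k^{-1}\dot\Omega_k)+\dot\mu_k^\top\Omega_k(x-\mu_k)-\frac12(x-\mu_k)^\top\dot\Omega_k(x-\mu_k),$$

so $\dot\Omega_k$, $\dot\mu_k$ and $\dot\pi_k$ vanish in turn. Since $k$ was arbitrary, this contradicts (11) and proves (5).

*Step 5: the rate.* By the definition of the estimator,

$$\|F_{\hat\psi,\hat q}-F_{\psi,q}\|_\infty\le2\|\mathbb F_n-F_{\psi,q}\|_\infty+1/n.$$

Kiefer (1961) proved that there is a constant $C_G$ such that $\mathbb P(\sqrt n\|\mathbb F_n-F\|_\infty>t)\le C_Ge^{-t^2}$ for every distribution function $F$ on $\mathbb R^G$, every $n$ and every $t>0$. Integrating this bound and applying (5) gives $\mathbb E\,d(\hat\psi,\psi)=O(n^{-1/2})$. ∎

## REFERENCES

BATARDIÈRE, B., CHIQUET, J., GINDRAUD, F. and MARIADASSOU, M. (2024). Zero-inflation in the multivariate Poisson lognormal family. arXiv:2405.14711.

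BHATTACHARYYA, A., DASKALAKIS, C., GOULEAKIS, T. and WANG, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

BROWN, C. H. (1990). Protecting against nonrandomly missing data in longitudinal studies. *Biometrics* **46** 143–155.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

DAI, H., NG, I., LUO, G., SPIRTES, P., STOJANOV, P. and ZHANG, K. (2024). Gene regulatory network inference in the presence of dropouts: A causal view. arXiv:2403.15500.

D'HAULTFŒUILLE, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154** 1–15.

DU ROY DE CHAUMARAY, M. and MARBAC, M. (2023). Clustering data with non-ignorable missingness using semi-parametric mixture models assuming independence within components. *Adv. Data Anal. Classif.* **17** 1081–1122.

HO, N. and NGUYEN, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.* **10** 271–307.

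KIEFER, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

LI, Y., MIAO, W., SHPITSER, I. and TCHETGEN TCHETGEN, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* **79** 3203–3214.

MIAO, W., DING, P. and GENG, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* **111** 1673–1683.

MORIKAWA, K., KANO, Y. and SUGASAWA, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

SPORTISSE, A., MARBAC, M., LAPORTE, F., CELEUX, G., BOYER, C., JOSSE, J. and BIERNACKI, C. (2024). Model-based clustering with missing not at random data. *Stat. Comput.* **34**. arXiv:2112.10425.

TEICHER, H. (1961). Identifiability of mixtures. *Ann. Math. Statist.* **32** 244–248.

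TEICHER, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

WU, Q. and LUO, X. (2022). Estimating heterogeneous gene regulatory networks from zero-inflated single-cell expression data. *Ann. Appl. Stat.* **16** 2183–2200.

YAKOWITZ, S. J. and SPRAGINS, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39** 209–214.
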